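\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\calM}{\mathcal M}
\newcommand{\calK}{\mathcal K}
\newcommand{\calE}{\mathcal E}
\newcommand{\calR}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}

\title{The Shortest Valid Prediction Sets\\
under Mechanism Shift with a Continuous Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable sensor can reveal how an outcome distribution has changed
when no outcomes are recorded in the new population. Real instruments
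have several sensors, which may drift and influence one another. We
determine what can still be predicted on any known causal graph, for
any known set of changing mechanisms that leaves at least one
mechanism involving the outcome stable. All variables lie in $[0,1]$,
mechanisms are positive continuous densities, the source is known,
and only the outcome is missing in the target.

A graph search returns a set $U$ of features. For generic smooth
mechanisms, in the sense of Baire category, the law of the outcome
given these features is identified. For every target, the law under
which all other features are irrelevant is a setwise limit of
admissible targets with exactly the same input distribution. With
unlimited unlabeled data, the shortest valid prediction set is
therefore generically the oracle set based on $U$ alone.
Finite-sample coverage without a smoothness bound obeys a second,
stricter graphical criterion. When it holds, valid sets approach the
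full oracle length at generic targets. When it fails, at generic
targets and almost every coverage level, they exceed that length by a
fixed amount at all sample sizes, even if the target is identified.
\end{abstract}

\section{Introduction}

A mechanism-shift model lists the conditional distributions in a
causal graph that may differ between a source and a target population
\citep{Subbaswamy2022}. If target outcomes are missing, any correction
of a prediction set must come from the target inputs and the
mechanisms that have not changed.

\citet{Choi2026} studies one such model for a continuous outcome $Y$.
A context $C$ influences $Y$, both influence a measurement $Z$, and
only the mechanism of $Z$ is stable. Matching the target input
distribution then identifies the target under an injectivity
condition. That paper computes the coverage lost by fitting the
correction in Gaussian models. It also reports substantial
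undercoverage across seasons and years for a five-sensor air-quality
device, with sensor change among the possible causes.

This leaves the general model open. Suppose that some sensors drift,
and that some respond to the readings of others. Which readings can
still be used? How short can a valid prediction set be? Does
identification suffice for a finite-sample guarantee at oracle length?

Earlier work treats particular graphs or different goals. Marginal
matching identifies label shift and sparse joint shift under rank or
injectivity conditions \citep{Zhang2013,Chen2022,Tasche2024}, and
proxy methods cover further fixed graphs \citep{Miao2018,Tsai2024}.
For categorical label shift, confidence regions for the weights give
finite-sample coverage \citep{Li2026}. On general graphs,
transportability seeks formulas that hold for all compatible
distributions \citep{Pearl2014}, which excludes inverting a stable
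mechanism. Invariant and graph-surgery predictors also avoid such
inversions \citep{Rojas2018,Subbaswamy2022}. \citet{Zhang2020} use
target inputs on a general graph through Bayesian inference.

Latent-variable theory suggests that drifting sensors might
calibrate one another. Three conditionally independent views identify
a finite latent class up to relabeling \citep{Kruskal1977,Allman2009},
and some graphs with dependent views do so as well
\citep{Allman2015,Gordon2023}. Continuous analogues impose injectivity
on every candidate distribution \citep{Hu2008,Hu2012}. A
mechanism-shift model places no such restriction on the mechanisms
that change. We show that, for a continuous outcome, this model
permits no improvement over repeated marginal matching. There are
three results, all in the setting of Section~\ref{sec:model}.

\begin{enumerate}
\item \textbf{Which features can be used.}
Repeated matching generically identifies the law of $Y$ given a
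feature set $U$ read from the graph. Every target has observationally
equivalent alternatives under which, in the limit, the other features
say nothing more about $Y$ (Theorem~\ref{thm:collapse}).

\item \textbf{The shortest valid length.}
No valid procedure beats the oracle that uses only $U$, even with
unlimited unlabeled data. At generic targets the bound is attained
with such data (Theorem~\ref{thm:length}).

\item \textbf{When finite-sample coverage is free.}
Without smoothness bounds, a connectivity condition decides whether
valid procedures can generically approach the full oracle length.
It is strictly stronger than identification
(Theorem~\ref{thm:finite}).
\end{enumerate}

The positive statements combine established tools, which we credit
where they are used. The main work lies in the two converses.

\section{Mechanism shifts and identifiable features}

This section fixes the model and describes the graph search. We then
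show that the features it selects can be calibrated, and that the
others cannot.

\subsection{Data and model}\label{sec:model}

Consider a directed acyclic graph on features $V$ and an outcome $Y$.
Every variable takes values in $[0,1]$. We write $X=X_V$ and $x_Y=y$.
A \emph{mechanism} of node $j$ is a positive continuous function of
$(x_j,x_{\pa(j)})$ that integrates to one in $x_j$. The known source
$P$ has a density that is a product of mechanisms. Nodes in a known
set $J$ are \emph{shifted}, and the others are \emph{stable}. The
model $\calM$ contains all products of mechanisms that agree with the
source at the stable nodes.

Let $F_j$ be the mechanisms of the true target $Q\in\calM$, and put
$G_A=\prod_{j\in A}F_j$ for a set of nodes $A$. Two targets are
\emph{equivalent} if they give $X$ the same law. The mechanisms that
involve the outcome, and the features that enter them, are
\[
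 N=\{Y\}\cup\operatorname{ch}(Y),\qquad
 S_j=(\{j\}\cup\pa(j))\setminus\{Y\},\qquad
 S_A=\bigcup_{j\in A}S_j .
\]
Thus $S_N$ is the Markov blanket of $Y$, and $q(y\mid x)\propto G_N$.
We assume throughout that $S_N\ne\emptyset$ and $N\not\subseteq J$.
If $N\subseteq J$, any increasing diffeomorphism of the outcome scale
gives an equivalent target, so even the law of $Y$ is unidentified.

The words ``earlier'' and ``later'' refer to a fixed topological order,
and a node counts among its own ancestors. A property holds
\emph{generically} if it holds on a countable intersection of dense
open sets of pairs $(P,Q)$ with smooth mechanisms, in the $C^\infty$
topology. Only the true pair is required to be generic. Alternatives
range over all of $\calM$.

\subsection{Repeated marginal matching}

Call $A\subseteq N$ \emph{initial} if it contains every parent in $N$
of each of its members.

\begin{definition}[Usable features]\label{def:search}
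Start with the smallest initial set $D$ containing $N\setminus J$.
As long as some $a\in N\setminus D$ satisfies
\[
 D\cup\{a\}\text{ is initial},\qquad S_D\not\subseteq S_a,
\]
add $a$ to $D$. At termination, put $U=S_D$ and $B=N\setminus D$.
\end{definition}

A node that can be added remains so as $D$ grows, so the order of
additions is immaterial. A feature in $S_D\setminus S_a$ acts as an
instrument. Its relation to $Y$ is already known, and it does not
enter the mechanism of $a$.

The set $D$ always contains $Y$. Call $a\in B$ a \emph{root} if it has
no parent in $B$. Termination gives
\begin{equation}\label{eq:root}
 U\subseteq\pa(a)\qquad\text{for every root }a .
\end{equation}
Every member of $B$ descends from a root, so none is an ancestor of
$U\cup\{Y\}$. The marginal density of these ancestors is therefore
$G_D$ times mechanisms that do not involve $y$. With $u=x_U$, it
follows that
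\begin{equation}\label{eq:pi}
 \pi(y\mid u):=q(y\mid x_U)=\frac{G_D(y,u)}{\int G_D(y',u)\dd y'} .
\end{equation}

Matching requires completeness conditions, as in nonparametric
instrumental regression \citep{Newey2003}. Such conditions are known
to be generic in related senses \citep{Canay2013,Andrews2017}.
Appendix~\ref{app:generic} proves the version needed here.

\begin{lemma}[Generic mechanisms]\label{lem:generic}
The following hold generically.
\begin{enumerate}
\item[(a)] For every $A\subseteq N$, every $w\in S_A$, and almost every
value of the other features, the functions $y\mapsto G_A(y,x)$, indexed
by $x_w\in[0,1]$, span a dense subspace of $C[0,1]$.
\item[(b)] For every $v\in S_N\cup\{Y\}$, the derivative of
$q(y\mid x)$ in $x_v$ is nonzero almost everywhere.
\end{enumerate}
\end{lemma}

The next lemma iterates the injectivity argument of
\citet[Lemma~1]{Choi2026}, using the factorization of
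\citet{Tian2002}.

\begin{lemma}[Identification by repeated matching]\label{lem:id}
Let $Q$ satisfy Lemma~\ref{lem:generic}(a). Suppose that $Q'\in\calM$
and $Q$ give the same law to the features that are ancestors of
$U\cup\{Y\}$. Then they give the same law to $(Y,X_U)$.
\end{lemma}

\begin{proof}
Primes mark quantities of $Q'$. Among these ancestors, a mechanism
outside $N$ is the conditional density of a feature given the earlier
features. It is therefore common to $Q$ and $Q'$. Divide by these
mechanisms and integrate out the variables of $D\setminus A$ in
reverse order. For every nonempty initial $A\subseteq D$, this gives
\begin{equation}\label{eq:match}
 \int G_A\dd y=\int G'_A\dd y .
\end{equation}
Reverse integration also shows that $G_A$ determines its factors.

Let $s$ be a stable child of $Y$, and let $A$ be the smallest initial
set containing it. The ratio $G'_A/G_A$ does not involve $x_s$, and
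$\int(1-G'_A/G_A)G_A\dd y=0$. Completeness in $x_s$ and continuity give
$G'_A=G_A$. If $Y$ is stable, $F'_Y=F_Y$ by definition. Hence
$F'_j=F_j$ on the starting set of Definition~\ref{def:search}.

Suppose that this equality holds on the current set $A$, and that $a$
is added. Then \eqref{eq:match} for $A\cup\{a\}$ reads
$\int G_A(F_a-F'_a)\dd y=0$. Varying a feature in $S_A\setminus S_a$
gives $F'_a=F_a$. Thus $G'_D=G_D$, and \eqref{eq:pi} finishes the proof.
\end{proof}

\subsection{What the remaining features cannot reveal}

Let $Q^\circ$ have density
\[
 q^\circ(y,x)=q_X(x)\,\pi(y\mid x_U).
\]
It agrees with $Q$ on $X$ and on $(Y,X_U)$, and it makes $Y$
independent of the remaining features given $X_U$. It need not belong
to $\calM$, because dependence among the sensors may have to pass
through $Y$. Nevertheless, equivalent targets approach it.

\begin{theorem}[The remaining features can be made irrelevant]
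\label{thm:collapse}
For every source $P$ and every $Q\in\calM$, there are $Q_n\in\calM$,
differing from $Q$ only in the mechanisms of $B$, such that
\[
 (Q_n)_X=Q_X\quad\text{for all }n,\qquad
 \int g\dd Q_n\longrightarrow\int g\dd Q^\circ
\]
for every bounded measurable function $g$.
\end{theorem}

Relabeling the outcome does not prove this. The law of $(Y,X_U)$ is
identified, so a relabeling would generally have to depend on $X_U$.
Only the roots of $B$ are guaranteed to see $X_U$.

In Appendix~\ref{app:collapse}, the roots draw a substitute outcome
from $\pi(\cdot\mid X_U)$. They pass it to their descendants through
small-scale variation in their readings. The fine digits of the real
outcome serve as a one-time pad, so the message leaves no trace in
the input law. These digits are only approximately independent of
$X_U$, and a second construction cancels the resulting error exactly.

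The use of common randomness recalls channel synthesis
\citep{Cuff2013}. The capacity of a continuous variable to hide
information also underlies the impossibility results of
\citet{Shah2020} and \citet{Gunsilius2021}. Our centered perturbations
are related to those of \citet{Evans2018}.

\begin{corollary}[Identification and minimax prediction]
\label{cor:minimax}
Generically, $Q$ has no other equivalent target if and only if
$B=\emptyset$. Also generically, for every bounded measurable loss, the
minimax risk of predicting $Y$ from $X$ over the targets equivalent to
$Q$ equals the Bayes risk of predicting $Y$ from $X_U$ under $Q$.
\end{corollary}

\begin{proof}
If $B$ is empty, then $U=S_N$ and Lemma~\ref{lem:id} determines
$q(y\mid x)$. Otherwise Lemma~\ref{lem:generic}(b) gives
$Q^\circ\ne Q$, so $Q_n\ne Q$ for large $n$. A rule based on $X_U$ has
the same risk under all equivalent targets. The worst-case risk of any
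rule is at least its risk under $Q^\circ$, where the remaining
features are only a source of randomization.
\end{proof}

\section{Coverage and length of prediction sets}

This section first finds the best length that the model permits. We
then ask when the full oracle length is compatible with coverage in
finite samples.

\subsection{The shortest valid length}

Fix $0<\alpha<1$. A procedure receives $P$ and $m$ independent draws
from $Q_X$, and returns a possibly randomized set for a new target
input. We allow $m=\infty$, meaning that it receives $Q_X$ itself.
Let $\varphi(y,x)$ be the probability, over the sample and the
randomization, that the set at $x$ contains $y$. Marginal coverage and
expected length are
\[
 \int\varphi\dd Q
 \qquad\text{and}\qquad
 \iint\varphi(y,x)\dd y\dd Q_X(x).
\]
A procedure is \emph{valid} on a class of targets if its coverage is at
least $1-\alpha$ under each of them. For $A\subseteq V$, let
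$\ell_A(Q,\alpha)$ be the least length among functions
$\varphi(y,x_A)\in[0,1]$ with coverage at least $1-\alpha$ under $Q$.
Thresholding $q(y\mid x_A)$ attains it \citep{Lei2014}. The full oracle
length is $\ell_V=\ell_{S_N}$.

\begin{theorem}[Exact optimal length]\label{thm:length}
\leavevmode
\begin{enumerate}
\item[(a)] For every $m\le\infty$, a procedure valid on $\calM$ has
expected length at least $\ell_U(Q,\alpha)$ at every $Q\in\calM$.
\item[(b)] For $m=\infty$, one procedure is valid on $\calM$ and
generically has expected length $\ell_U(Q,\alpha)$.
\item[(c)] Let $\calK$ contain the targets in $\calM$ whose mechanisms
outside $B$ lie in given sets of mechanisms that are compact in the
uniform norm. Part (a) holds with $\calK$ in place of $\calM$. There are
procedures valid on $\calK$ for every finite $m$ whose expected length
tends to $\ell_U(Q,\alpha)$ at each $Q\in\calK$ satisfying
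Lemma~\ref{lem:generic}(a).
\end{enumerate}
\end{theorem}

Features outside $U$ thus cannot shorten a valid set at all, however
informative they are under the true target. Common Lipschitz and
positive lower bounds give an example of the compactness in (c). The
proof is in Appendix~\ref{app:length}.

For finite $m$, coverage is continuous in the mechanisms. Part (a)
therefore needs validity only on a dense subset of $\calM$. Assuming
that the shifted mechanisms are smooth, or even polynomial, does not
help unless the assumption is quantitative.

\subsection{Finite-sample coverage without smoothness bounds}

Conformal guarantees are valued because they need no constants such
as those in Theorem~\ref{thm:length}(c). Whether oracle length is
attainable without them depends on a different property of the graph.

\begin{definition}[Anchor]\label{def:anchor}
Restrict the graph to the ancestors of $N$, and keep only the edges
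that point into shifted nodes. Let $W$ be the connected component of
$Y$, ignoring directions. An \emph{anchor} is a feature in
$S_N\setminus W$.
\end{definition}

\begin{theorem}[Oracle length with finite-sample coverage]
\label{thm:finite}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that an anchor exists. For each $\alpha$, there are
procedures valid on $\calM$ for every finite $m$ whose expected length
generically tends to $\ell_V(Q,\alpha)$.
\item[(b)] Suppose that no anchor exists. Generically, for almost every
$\alpha\in(0,1)$, there is $\gamma=\gamma(Q,\alpha)>0$ such that every
procedure valid on $\calM$, for any finite $m$, has expected length at
least $\ell_V(Q,\alpha)+\gamma$ at $Q$.
\end{enumerate}
\end{theorem}

Two shifted mechanisms with a common variable can coordinate through
its fine digits, and a finite sample cannot rule this out. Such
coordination spreads throughout $W$. If $W$ contains the whole
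blanket, it can alter coverage while leaving the inputs statistically
indistinguishable. An anchor lies beyond its reach.
Appendix~\ref{app:finite} gives the proof.

In the model of \citet{Choi2026}, $W=\{C,Y\}$ and $Z$ is an anchor.
Under our assumptions, finite-sample coverage there is generically
compatible with asymptotic oracle length. This holds with continuous
context and without a parametric family for the outcome change.

\subsection{A three-sensor example}

Let $Z_1,Z_2,Z_3$ be children of $Y$, and let $Z_1$ be the only stable
node. Table~\ref{tab:example} shows that edges among the sensors
produce all three regimes.

\begin{table}[ht]
\centering\small
\caption{Shortest valid length at generic targets, with validity on
$\calM$. The strict inequality holds for almost every $\alpha$,
uniformly in $m$.}
\label{tab:example}
\begin{tabular}{@{}lllll@{}}
\toprule
Edges among sensors & $U$ & Anchor & $m=\infty$ & Finite $m$\\
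\midrule
None & all sensors & $Z_1$ & $\ell_V$ & tends to $\ell_V$\\
$Z_1\to Z_2$ & all sensors & none & $\ell_V$ & $>\ell_V$\\
$Z_1\to Z_2\to Z_3$ & $\{Z_1\}$ & none & $\ell_{\{Z_1\}}$
 & $\ge\ell_{\{Z_1\}}$\\
\bottomrule
\end{tabular}
\end{table}

In the second row, $Z_1$ calibrates $Z_3$, which then calibrates $Z_2$.
In the third row, the search stops at $Z_2$. Extending this chain by
any number of drifting sensors leaves $U=\{Z_1\}$, although each new
sensor adds conditional independence restrictions.

\section{Conclusion}

For a continuous outcome, repeated marginal matching generically
extracts everything that a mechanism-shift model offers for valid
prediction from unlimited unlabeled data. Reaching the full oracle
length with finite-sample coverage and no smoothness bound requires an
anchor as well.

The results assume a known graph, shift set and source, and continuous
variables with positive densities. The procedures establish
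attainability, and we give neither rates nor efficient algorithms.
The alternatives in both converses oscillate rapidly, so known
smoothness bounds on all shifted mechanisms may permit shorter sets.
The exact finite-sample gap in the absence of an anchor remains open.

\begin{thebibliography}{99}\small
\bibitem[Allman et~al.(2009)]{Allman2009}
E.~Allman, C.~Matias and J.~Rhodes. Identifiability of parameters in
latent structure models with many observed variables.
\emph{Annals of Statistics}, 2009.
\bibitem[Allman et~al.(2015)]{Allman2015}
E.~Allman, J.~Rhodes, E.~Stanghellini and M.~Valtorta. Parameter
identifiability of discrete Bayesian networks with hidden variables.
\emph{Journal of Causal Inference}, 2015.
\bibitem[Andrews(2017)]{Andrews2017}
D.~Andrews. Examples of $L^2$-complete and boundedly-complete
distributions. \emph{Journal of Econometrics}, 2017.
\bibitem[Berger and Boos(1994)]{Berger1994}
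R.~Berger and D.~Boos. P values maximized over a confidence set for the
nuisance parameter. \emph{JASA}, 1994.
\bibitem[Canay et~al.(2013)]{Canay2013}
I.~Canay, A.~Santos and A.~Shaikh. On the testability of identification
in some nonparametric models with endogeneity. \emph{Econometrica}, 2013.
\bibitem[Chen et~al.(2022)]{Chen2022}
L.~Chen, M.~Zaharia and J.~Zou. Estimating and explaining model
performance when both covariates and labels shift. \emph{NeurIPS}, 2022.
\bibitem[Choi(2026)]{Choi2026}
S.~Choi. Conformal prediction with stable measurement mechanisms.
arXiv:2610.34204, 2026.
\bibitem[Cuff(2013)]{Cuff2013}
P.~Cuff. Distributed channel synthesis.
\emph{IEEE Transactions on Information Theory}, 2013.
\bibitem[Evans(2018)]{Evans2018}
R.~Evans. Margins of discrete Bayesian networks.
\emph{Annals of Statistics}, 2018.
\bibitem[Gordon et~al.(2023)]{Gordon2023}
S.~Gordon, B.~Mazaheri, Y.~Rabani and L.~Schulman. Causal inference
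despite limited global confounding via mixture models.
\emph{CLeaR}, 2023.
\bibitem[Gunsilius(2021)]{Gunsilius2021}
F.~Gunsilius. Nontestability of instrument validity under continuous
treatments. \emph{Biometrika}, 2021.
\bibitem[Hu and Schennach(2008)]{Hu2008}
Y.~Hu and S.~Schennach. Instrumental variable treatment of nonclassical
measurement error models. \emph{Econometrica}, 2008.
\bibitem[Hu and Shum(2012)]{Hu2012}
Y.~Hu and M.~Shum. Nonparametric identification of dynamic models with
unobserved state variables. \emph{Journal of Econometrics}, 2012.
\bibitem[Ignatiadis and Wager(2022)]{Ignatiadis2022}
N.~Ignatiadis and S.~Wager. Confidence intervals for nonparametric
empirical Bayes analysis. \emph{JASA}, 2022.
\bibitem[Ingster and Suslina(2003)]{Ingster2003}
Y.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing
Under Gaussian Models}. Springer, 2003.
\bibitem[Kruskal(1977)]{Kruskal1977}
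J.~Kruskal. Three-way arrays: rank and uniqueness of trilinear
decompositions. \emph{Linear Algebra and its Applications}, 1977.
\bibitem[Lei and Wasserman(2014)]{Lei2014}
J.~Lei and L.~Wasserman. Distribution-free prediction bands for
non-parametric regression. \emph{JRSS B}, 2014.
\bibitem[Li et~al.(2026)]{Li2026}
M.~Li, K.~Han and Y.~Ma. From matrix inversion to constraints: provably
tighter confidence regions for importance weights in label shift.
arXiv:2609.14802, 2026.
\bibitem[Miao et~al.(2018)]{Miao2018}
W.~Miao, Z.~Geng and E.~Tchetgen Tchetgen. Identifying causal effects
with proxy variables of an unmeasured confounder. \emph{Biometrika}, 2018.
\bibitem[Pearl and Bareinboim(2014)]{Pearl2014}
J.~Pearl and E.~Bareinboim. External validity: from do-calculus to
transportability across populations. \emph{Statistical Science}, 2014.
\bibitem[Rojas-Carulla et~al.(2018)]{Rojas2018}
M.~Rojas-Carulla, B.~Sch\"olkopf, R.~Turner and J.~Peters. Invariant
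models for causal transfer learning. \emph{JMLR}, 2018.
\bibitem[Shah and Peters(2020)]{Shah2020}
R.~Shah and J.~Peters. The hardness of conditional independence testing
and the generalised covariance measure. \emph{Annals of Statistics}, 2020.
\bibitem[Subbaswamy et~al.(2022)]{Subbaswamy2022}
A.~Subbaswamy, B.~Chen and S.~Saria. A unifying causal framework for
analyzing dataset shift-stable learning algorithms.
\emph{Journal of Causal Inference}, 2022.
\bibitem[Tasche(2024)]{Tasche2024}
D.~Tasche. Sparse joint shift in multinomial classification.
\emph{Foundations of Data Science}, 2024.
\bibitem[Tian and Pearl(2002)]{Tian2002}
J.~Tian and J.~Pearl. A general identification condition for causal
effects. \emph{AAAI}, 2002.
\bibitem[Tsai et~al.(2024)]{Tsai2024}
K.~Tsai et al. Proxy methods for domain adaptation. \emph{AISTATS}, 2024.
\bibitem[Zhang et~al.(2013)]{Zhang2013}
K.~Zhang, B.~Sch\"olkopf, K.~Muandet and Z.~Wang. Domain adaptation under
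target and conditional shift. \emph{ICML}, 2013.
\bibitem[Zhang et~al.(2020)]{Zhang2020}
K.~Zhang, M.~Gong, P.~Stojanov, B.~Huang, Q.~Liu and C.~Glymour. Domain
adaptation as a problem of inference on graphical models.
\emph{NeurIPS}, 2020.
\bibitem[Newey and Powell(2003)]{Newey2003}
W.~Newey and J.~Powell. Instrumental variable estimation of
nonparametric models. \emph{Econometrica}, 2003.
\end{thebibliography}

\appendix
\section{Proofs and supporting constructions}

\subsection{Proof of Lemma~\ref{lem:generic} (generic mechanisms)}
\label{app:generic}

The claims involve only the collection $\theta$ of target mechanisms,
so we work in that space. Polynomial mechanisms are dense. To see
this, approximate $F_j$ by a polynomial and add one minus its integral
in $x_j$. Let $\theta$ be polynomial, and let $\theta^*$ consist of
normalized polynomials of arbitrary sign. For small $s$, the point
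$\theta_s=(1-s)\theta+s\theta^*$ consists of mechanisms, and it tends to
$\theta$ as $s\to0$.

\emph{Part (a).}
Factors free of $x_w$ multiply the span by a positive function, so we
may assume that $w\in S_j$ for all $j\in A$. Fix an integer $d\ge0$.
The uniform distance from $y^d$ to the span is at most one and is upper
semicontinuous in $(\theta,x_{-w})$. By Fatou's lemma, its integral over
$x_{-w}$ is upper semicontinuous in $\theta$. This integral therefore
vanishes on a $G_\delta$ set, which we show to be dense.

Let $\theta$ be polynomial, of degree at most $n$ in $y$, where $n>d$.
The polynomials of degree at most $n|A|$ have a basis of products
$\prod_{j\in A}f_{j,i}(y)$, $i=1,\ldots,r$, whose factors have degree at
most $n$ and integral one. Take points $x^1,\ldots,x^r$ with distinct
$w$-coordinates and all other coordinates zero.

Choose polynomials $p_{j,i}(x_{S_j})$ with $p_{j,i}(x^k)=\ind\{i=k\}$
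and, for $j\ne Y$, with $\int p_{j,i}\dd x_j=0$. For $j=Y$, use a
Lagrange polynomial in $x_w$. For $j=w$, subtract from it a multiple of
$\prod_k(x_w-x_w^k)^2$. For other $j$, multiply it by $1-2x_j$. Set
\[
 F_j^*=1+\sum_i(f_{j,i}-1)p_{j,i}.
\]
Under $\theta_s$, evaluate $G_A$ at the $r$ chosen values of $x_w$. The
determinant of the coefficients of these polynomials in $y$ is a
polynomial in $(s,x_{-w})$, and it is nonzero at $(1,0)$. For all but
finitely many $s$, it is nonzero for almost every $x_{-w}$. The span
then contains $y^d$. Intersecting over $d$, $A$ and $w$ proves (a).

\emph{Part (b).}
We record a principle that is used again in Appendix~\ref{app:finite}.
Let $g_\theta$ be a continuous function on a cube that depends
continuously on $\theta$ in the uniform norm. Suppose that
$g_{\theta_s}(x)$ is polynomial in $(s,x)$ on every segment as above,
and that $g_{\theta^*}\not\equiv0$ for some $\theta^*$. Then
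generically $g_\theta\ne0$ almost everywhere. Indeed, the measure of
its zero set is upper semicontinuous in $\theta$, and it vanishes at
$\theta_s$ for all but finitely many $s$.

Apply this to the numerator of the derivative of
$G_N/\int G_N\dd y$. For $\theta^*$, choose $j\in N$ whose mechanism
involves $v$, put $F_j^*=1+\frac12\prod_{i\in S_j\cup\{Y\}}(2x_i-1)$,
and make all other mechanisms uniform. Then $q(y\mid x)=F_j^*$, which
depends on $x_v$. \qed

\subsection{Proof of Theorem~\ref{thm:collapse} (irrelevance of the
remaining features)}\label{app:collapse}

If $B$ is empty, then $Q^\circ=Q$. Assume otherwise and put
\[
 h(x)=\int\pi(y\mid u)\,G_B(y,x)\dd y .
\]
A \emph{profile} on a cube $\Xi$ is a family of positive continuous
functions $f_j(\xi,x_{S_j})$, $j\in B$, each integrating to one in
$x_j$. A profile on $[0,1]$ can replace the mechanisms of $B$. By
\eqref{eq:pi}, the resulting target is equivalent to $Q$ whenever
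\begin{equation}\label{eq:goal}
 \int\pi(y\mid u)\prod_{j\in B}f_j(y,x_{S_j})\dd y=h(x).
\end{equation}
Also $q^\circ=G_{B^c}h$. We suppress feature arguments when they are
clear.

\begin{lemma}[Removing the features from the mixing weights]
\label{lem:relay}
There is a profile on $[0,1]$ with
$\int_0^1\prod_{j\in B}f_j(s)\dd s=h$.
\end{lemma}

\begin{proof}
\emph{Reduction to a finite message.}
Put $\pi_l=1+(l/r)(\pi-1)$ and $\rho_l=\pi_l/\pi_{l-1}$. Take $r$ so
large that $|\rho_l-1|<1/2$ for $l=1,\ldots,r$. Given independent draws
$a,b$ from $\pi_{l-1}(\cdot\mid u)$, keep $a$ with probability
$\{1+\rho_l(a)-\rho_l(b)\}/2$, and otherwise keep $b$. Since
$\E\rho_l(b)=1$, the retained draw has density $\pi_l$.

Run a knockout tournament with these rules on $K=2^r$ independent
uniform variables $\xi=(\xi_1,\ldots,\xi_K)$. The winner has density
$\pi(\cdot\mid u)$. Let $w_t(\xi,u)$ be the conditional probability
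that candidate $t$ wins, and put $f_{j,t}(\xi)=F_j(\xi_t,\cdot)$. Then
\begin{equation}\label{eq:message}
 h=\int_\Xi\sum_{t=1}^K w_t(\xi,u)\prod_{j\in B}f_{j,t}(\xi)\dd\xi .
\end{equation}
The weights are positive and continuous and sum to one. For each $t$,
the factors form a profile. We preserve these properties and
\eqref{eq:message} while removing the dependence on $t$ from one node at
a time. Each step adds a coordinate $\zeta\in[0,1]$ to $\xi$, which we
read modulo one.

\emph{Nodes that are not roots.}
Treat these in reverse topological order. Let $j$ be the current node,
and let $i\in B$ be a parent, which has not yet been treated. Choose $K$
disjoint closed arcs on the circle $\mathbb R/\mathbb Z$. Let $\psi_t$
be a continuous probability density supported in arc $t$. Let
$(\chi_t)$ be a continuous partition of unity with $\chi_t=1$ on a
neighborhood of that arc.

Let $\Phi_t$ be the distribution function of the fractional part of
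$nX_i$ when $X_i$ has density $f_{i,t}$. It defines a homeomorphism of
the circle that depends continuously on $\xi$ and on the parents of
$i$. By uniform continuity of $f_{i,t}$, it tends uniformly to the
identity as $n\to\infty$. Fix $n$ so large that
$\psi_t(\zeta+\Phi_t(nx_i))>0$ implies $\chi_t(\zeta+nx_i)=1$. For
$0<\epsilon<1$, define
\[
 e_t=\epsilon+(1-\epsilon)\psi_t(\zeta+\Phi_t(nx_i)),\qquad
 d_t=\frac{\chi_t(\zeta+nx_i)-\epsilon\int\chi_t}{1-\epsilon}.
\]
The variable $\Phi_t(nX_i)$ is uniform. Together with the choice of
$n$, this gives
\[
 \int f_{i,t}e_t\dd x_i=1,\qquad \sum_t d_t=1,\qquad
 \int e_td_{t'}\dd\zeta=\ind\{t=t'\}.
\]
Replace $f_{i,t}$ by $f_{i,t}e_t$, and replace every $f_{j,t}$ by
$\sum_{t'}d_{t'}f_{j,t'}$. The first two identities preserve
normalization, and the third preserves \eqref{eq:message}. The new
factor of $j$ is positive for small $\epsilon$. It is free of $t$, and
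it uses only permitted features because $i\in S_j$.

\emph{Roots.}
Let $a$ be an untreated root. Divide the circle into consecutive arcs
of lengths $w_t(\xi,u)$. Let $\chi_t(\zeta;\xi,u)$ now be the indicator
of arc $t$ convolved with a positive continuous probability density.
These functions are positive and continuous, sum to one, and satisfy
$\int\chi_t\dd\zeta=w_t$.

As the smoothing density concentrates at zero, the matrix
$\Gamma_{tt'}=\int\chi_t\chi_{t'}\dd\zeta$ tends uniformly to
$\diag(w)$, whose diagonal is bounded away from zero. Hence the vector
$d=\diag(w)\Gamma^{-1}\chi$ is eventually defined and is uniformly close
to $\chi$. Since $\Gamma$ is symmetric and $\Gamma\ind=w$,
\[
 \sum_td_t=1,\qquad \int\chi_td_{t'}\dd\zeta=w_t\ind\{t=t'\}.
\]
Replace $w_t$ by $\chi_t$, and replace every $f_{a,t}$ by
$\sum_{t'}d_{t'}f_{a,t'}$. This preserves \eqref{eq:message}. The new
factor is normalized, and it is positive once $d$ is close enough to
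$\chi$. Its dependence on $u$ is permitted by \eqref{eq:root}.

After these steps no factor depends on $t$, so the weights sum out of
\eqref{eq:message}. Finally, compose with a continuous
measure-preserving map from $[0,1]$ onto $\Xi$, such as Hilbert's curve.
\end{proof}

\begin{lemma}[Exact correction of nearly uniform weights]
\label{lem:correct}
There is a profile $(f_j^\circ)$ on $[0,1]$ with
$\int\prod_jf_j^\circ\dd s=h$ and the following property. Let
$\omega(s,u)$ be continuous, with $\int\omega\dd s=1$ and
$\|\omega-1\|_\infty$ sufficiently small. Then some profile
$(f_j^\omega)$ satisfies
\[
 \int_0^1\omega(s,u)\prod_{j\in B}f_j^\omega(s)\dd s=h,\qquad
 \|f_j^\omega-f_j^\circ\|_\infty=O(\|\omega-1\|_\infty).
\]
\end{lemma}

\begin{proof}
\emph{A finite list of perturbations.}
Take $(f_j)$ from Lemma~\ref{lem:relay}. Choose continuous functions
$\chi_1,\chi_2$ on $[0,1]$ that sum to one, and continuous probability
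densities $\psi_1,\psi_2$ with $\chi_1\psi_1=\chi_2\psi_2=0$. For a root
$j$, let $\calE_j$ be the list
\[
 f_j(s)-1,\qquad 1-\psi_1(x_j),\qquad 1-\psi_2(x_j).
\]
For any other $j\in B$, fix a parent $p(j)\in B$. Let $\calE_j$ list the
six products of these three functions with $\chi_1(x_{p(j)})$ or
$\chi_2(x_{p(j)})$. Every entry integrates to zero in $x_j$. Each of the
three displayed functions is a sum of one or two entries. Write $\calE$
for the disjoint union of the lists.

A \emph{monomial} is a product of one entry of $\calE_j$ for each $j$ in
a nonempty subset of $B$. It is \emph{rooted} if this subset contains a
root. Every monomial is a sum of rooted monomials. Indeed, let $j$ be
the earliest node of an unrooted monomial. Its entry contains some
$\chi_k(x_{p(j)})$, so multiplication by $1-\psi_k(x_{p(j)})$ changes
nothing. This writes the monomial as a sum of monomials whose earliest
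node is $p(j)$, and we repeat.

For $\eta\in\mathbb R^{\calE}$, put
$f_j[\eta]=f_j+\sum_{E\in\calE_j}\eta_EE$. It follows that
\begin{equation}\label{eq:monomials}
 \prod_{j\in B}f_j[\eta](s)=1+\sum_\nu b_\nu(\eta)\,m_\nu(s),
\end{equation}
where the $m_\nu$ are the finitely many rooted monomials and the
$b_\nu$ are polynomials with constant coefficients.

Fix $\epsilon>0$ such that all $f_j[\eta]$ are positive when
$\|\eta\|_\infty\le\epsilon$. Let $\sigma$ be uniform on
$\{-1,1\}^{\calE}$. Then $\E f_j[\epsilon\sigma]=f_j$ and
$\E\{\sigma_Ef_j[\epsilon\sigma]\}=\epsilon E$ for $E\in\calE_j$.
Thus each entry of $\calE_j$, and also $1=f_j-(f_j-1)$, is an
expectation of $f_j[\epsilon\sigma]$ times a function of the signs of
$\calE_j$. For each $\nu$, choose a root $a(\nu)$ in $m_\nu$, and call
its entry $E_\nu$. Independence across nodes gives numbers
$c_\nu(\sigma)$ with
\begin{equation}\label{eq:dual}
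 m_\nu=E_\nu\,\E\Bigl\{c_\nu(\sigma)
 \prod_{j\ne a(\nu)}f_j[\epsilon\sigma]\Bigr\}.
\end{equation}

\emph{The reference profile.}
Assign a block of length six to each pair $(\nu,\sigma)$, and place the
blocks consecutively to form $[0,L]$. We index profiles by
$t\in[0,L]$ with measure $\dd t/L$, and rescale at the end. The map
$\tau(t)=\operatorname{dist}(t,2\mathbb Z)$ sends this measure to
Lebesgue measure on $[0,1]$. In block $(\nu,\sigma)$, with local
coordinate $t'\in[0,6]$, put
\[
 \eta(t)=\epsilon\sigma\min(t',6-t',1),\qquad
 \rho(t)=(1-|t'-3|/2)_+,\qquad
 f_j^\circ(t)=f_j[\eta(t)](\tau(t)).
\]
These functions are continuous across blocks. Averaging over $\sigma$
at fixed $(\nu,t')$ shows that $\int\prod_jf_j^\circ\dd t/L=h$.

\emph{Cancelling the error.}
Let $t_l(s)$ be the point of $[l-1,l]$ at which $\tau=s$. Since
$1-\omega$ has integral zero, \eqref{eq:monomials} gives
\begin{equation}\label{eq:error}
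 h-\int\omega\prod_jf_j^\circ\,\frac{\dd t}{L}
 =\sum_\nu\int_0^1\kappa_\nu(s,u)\,m_\nu(s)\dd s,
\end{equation}
where
\[
 \kappa_\nu(s,u)=\frac1L\sum_{l=1}^L
 \{1-\omega(t_l(s),u)\}\,b_\nu(\eta(t_l(s))).
\]
Each $\kappa_\nu$ is continuous and is $O(\|\omega-1\|_\infty)$.
In block $(\nu,\sigma)$, change only the factor of $a(\nu)$, by adding
\[
 \frac{L\,\rho(t)\,c_\nu(\sigma)\,\kappa_\nu(\tau(t),u)\,E_\nu(\tau(t))}
      {2^{|\calE|+1}\,\omega(t,u)} .
\]
This term is continuous, vanishes near the ends of the block, and is
$O(\|\omega-1\|_\infty)$. By \eqref{eq:root}, it uses only permitted
features and integrates to zero in $x_{a(\nu)}$. The result is a
profile when $\|\omega-1\|_\infty$ is small.

On the support of $\rho$ we have $\eta=\epsilon\sigma$. The translates
of the tent $(1-|t'-3|/2)_+$ by even integers sum to one, so
$\int_{\rm block}\rho(t)g(\tau(t))\dd t=2\int_0^1g$ for continuous $g$.
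By \eqref{eq:dual}, the blocks with index $\nu$ together add
$\int\kappa_\nu m_\nu\dd s$ to the weighted integral. This cancels
\eqref{eq:error}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:collapse}]
Given $u$, the variable $\tau(nY)$ has the continuous density
\[
 \omega_n(s,u)=\frac1n\sum_{l=1}^n\pi(t_l(s)/n\mid u).
\]
These Riemann sums tend uniformly to one. For large $n$, define $Q_n$
by giving each $j\in B$ the mechanism $f_j^{\omega_n}(\tau(ny))$.
Lemma~\ref{lem:correct} gives \eqref{eq:goal}, so $(Q_n)_X=Q_X$.

The product of the new mechanisms differs uniformly by $o(1)$ from
$\prod_jf_j^\circ(\tau(ny))$. For fixed $x$, the latter is a rescaling
of a bounded periodic function with mean $h(x)$. By the
Riemann--Lebesgue lemma for periodic functions, it converges to $h(x)$
against every integrable function of $y$. Dominated convergence in $x$
yields $\int g\dd Q_n\to\int gG_{B^c}h=\int g\dd Q^\circ$.
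\end{proof}

\subsection{Proof of Theorem~\ref{thm:length} (exact optimal length)}
\label{app:length}

We begin with a procedure that protects against every target in a
confidence region, following \citet{Berger1994} and
\citet{Ignatiadis2022}.

\begin{lemma}[Calibration over a confidence region]\label{lem:procedure}
Let $\calK\subseteq\calM$ be any class and let $A\subseteq V$. There are
procedures valid on $\calK$ for every finite $m$ whose expected length
has limit superior at most $\ell_A(Q,\alpha)$ at each $Q\in\calK$ with
the following property. Whenever $Q_n\in\calK$ and $(Q_n)_X\to Q_X$
weakly, the law of $(Y,X_A)$ under $Q_n$ converges weakly to its law
under $Q$.
\end{lemma}

\begin{proof}
Let $(g_i)$ be dense in the unit ball of $C([0,1]^V)$, and put
$d(\mu,\mu')^2=\sum_{i\ge1}2^{-i}(\mu g_i-\mu'g_i)^2$. This metrizes
weak convergence. The empirical input law $\widehat\mu$ satisfies
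$\E d(\widehat\mu,Q_X)^2\le1/m$. Hence
\[
 \calR=\{Q'\in\calK:d(Q'_X,\widehat\mu)<m^{-1/4}\}
\]
misses the true target with probability at most $m^{-1/2}$.

Let $(\varphi_k)$ be dense among continuous $[0,1]$-valued functions of
$(y,x_A)$. Call $k\le m$ eligible if
$\int\varphi_k\dd Q'\ge1-\alpha+m^{-1/2}$ for all $Q'\in\calR$. Select
the first eligible function of least empirical length. Report the set
where it exceeds an independent uniform variable. If $\calR$ is empty
or no index is eligible, report $[0,1]$. Ineligibility is an open
condition on the sample, so this rule is measurable. Its miscoverage is
zero if $m^{-1/2}>\alpha$, and is otherwise at most
$m^{-1/2}+(\alpha-m^{-1/2})$.

Given $\epsilon>0$, mix the oracle with the constant one and
approximate in $L^1$. This gives a $\varphi_k$ with coverage above
$1-\alpha$ and length below $\ell_A+\epsilon$ under $Q$. By the assumed
property, $k$ is eligible for all large $m$ whenever $Q\in\calR$.
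Hoeffding's inequality shows that the empirical lengths of
$\varphi_1,\ldots,\varphi_m$ are uniformly consistent. The limit
superior is therefore at most $\ell_A+\epsilon$.
\end{proof}

\emph{Part (a).}
The targets $Q_n$ of Theorem~\ref{thm:collapse} share the input law of
$Q$, so a procedure has the same inclusion probability $\varphi$ under
all of them. Validity and passage to the limit give
$\int\varphi\dd Q^\circ\ge1-\alpha$. The function
$\E_{Q_X}\{\varphi(y,X)\mid X_U\}$ has the same length as $\varphi$, and
its coverage under $Q$ is $\int\varphi\dd Q^\circ$. This length is
therefore at least $\ell_U$.

\emph{Part (b).}
If the input law comes from a target satisfying
Lemma~\ref{lem:generic}(a), Lemma~\ref{lem:id} determines the law of
$(Y,X_U)$. Report its oracle set in this case, and $[0,1]$ otherwise.

\emph{Part (c).}
The proof of (a) applies because it changes only mechanisms in $B$.
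For attainment, let $Q_n\in\calK$ and $(Q_n)_X\to Q_X$ weakly. Every
subsequence has a further subsequence along which the mechanisms
outside $B$ converge uniformly to mechanisms. Complete these limits
arbitrarily on $B$ to obtain $Q'\in\calM$. The law of the ancestors of
$U\cup\{Y\}$ does not involve $B$, so it converges to their law under
$Q'$. Lemma~\ref{lem:id} shows that $Q'$ and $Q$ agree on $(Y,X_U)$.
Now apply Lemma~\ref{lem:procedure} with $A=U$. \qed

\subsection{Proof of Theorem~\ref{thm:finite} (finite-sample coverage)}
\label{app:finite}

Write $\Delta=W\cap J$ and $g=G_{N\setminus J}$. Since
$N\cap J\subseteq\Delta$, the function $g$ collects all mechanisms
outside $\Delta$ that involve $y$.

\paragraph{An anchor is sufficient.}
Discard the nodes that are not ancestors of $N$. Let $Q$ satisfy
Lemma~\ref{lem:generic}(a), and let $Q_n\in\calM$ with
$(Q_n)_X\to Q_X$ weakly. By Lemma~\ref{lem:procedure} with $A=S_N$, it
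suffices to show that $Q_n\to Q$ weakly.

Let $\widetilde Q_n$ be obtained by making every stable mechanism
uniform, so that $Q_n=G_{J^c}\widetilde Q_n$. The variables of each
shifted mechanism lie entirely inside $W$ or entirely outside it.
Thus $\widetilde Q_n$ is a product of a law on $W$ and a law on $W^c$.
Along a subsequence it converges weakly to a product
$\kappa\otimes\lambda$, and $Q_n$ converges to
$Q'=G_{J^c}(\kappa\otimes\lambda)$. We have $Q'_X=Q_X$.

Under $\kappa\otimes\lambda$, each stable node is uniform and
independent of all earlier nodes, because this property is weakly
closed. Disintegrate in topological order. Multiplication by $G_{J^c}$
then changes only the conditional laws of stable nodes. For a shifted
$j\notin W$, the conditional law under $Q'$ is therefore its
conditional law under $\lambda$. It does not involve $y$, so it is
determined by $Q_X$ and has density $F_j$ almost everywhere. Induction
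along the order shows that $\lambda$ has density $G_{J\setminus W}$.

The feature marginal of $\kappa$ is absolutely continuous because
$Q_X$ is. Write $\kappa=\kappa_x(\mathrm dy)\dd x_{W\setminus\{Y\}}$.
Equality of the input laws gives
\[
 \int g(y,x)\{\kappa_x(\mathrm dy)-G_\Delta(y,x)\dd y\}=0
 \qquad\text{for almost every }x .
\]
An anchor $w$ belongs to $S_{N\setminus J}$, and the signed measure in
braces does not depend on $x_w$. By continuity, the identity holds for
all $x_w$ at almost every value of the other features.
Lemma~\ref{lem:generic}(a) forces the measure to vanish. Thus $Q'=Q$
for every subsequential limit, which proves (a).

\paragraph{An anchor is necessary.}
Now assume that $S_N\subseteq W$, and return to the full graph. Then
$W\ne\{Y\}$, and every variable of $W$ enters some mechanism of
$\Delta$. Let $H$ contain the nodes of $\Delta$ with no child in
$\Delta$. The next lemma uses the random-sign mixtures of
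nonparametric testing \citep{Ingster2003}, arranged along the graph.

\begin{lemma}[Perturbations that a finite sample cannot exclude]
\label{lem:signs}
Let $c\in C^\infty([0,1]^W)$ satisfy $\int c\dd x_j=0$ for every
$j\in H$. There is $\epsilon_0>0$ such that, for
$|\epsilon|\le\epsilon_0$, the function
$q_\epsilon=q+\epsilon cG_{\Delta^c}$ is a density, and every procedure
valid on $\calM$ with finite $m$ is also valid under $q_\epsilon$.
\end{lemma}

\begin{proof}
Expand $c=\sum_k c_k\prod_{v\in W}p_{k_v}(x_v)$ in shifted Legendre
polynomials, normalized by $\|p_l\|_\infty=1$. The coefficients decay
faster than any power of $|k|$. They vanish unless $k_j\ge1$ for all
$j\in H$. Assign each $v\in W$ to a mechanism of $\Delta$ that involves
it, using its own mechanism when $v\in\Delta$. Grouping factors gives
\[
 \epsilon c=\sum_k\prod_{j\in\Delta}E_{j,k},\qquad
 \|E_{j,k}\|_\infty\le|\epsilon c_k|^{1/|\Delta|},
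\]
where $E_{j,k}$ uses only the variables of $F_j$. Choose $\epsilon_0$
so that $\sum_k\|E_{j,k}\|_\infty\le\frac12\min F_j$.

For each pair of mechanisms in $\Delta$ and each variable they share,
create a link $e$ between them, and call that variable $v(e)$. The
links connect $\Delta$ by Definition~\ref{def:anchor}. Divide $[0,1]$
into $n$ equal cells. Let $\sigma_{e,k}$ be step functions whose values
are independent uniform signs over all links, indices and cells. Put
\[
 F_j^\sigma=F_j+\sum_kE_{j,k}\prod_{e\ni j}\sigma_{e,k}(x_{v(e)}),
 \qquad j\in\Delta .
\]
Expand the product over $j$ and average the signs. A term survives only
if linked nodes select the same index $k$, or both select the
unperturbed mechanism. By connectedness,
$\E\prod_{j\in\Delta}F_j^\sigma=G_\Delta+\epsilon c$.

If $j\in H$, no sign in $F_j^\sigma$ depends on $x_j$, and
$\int F_j^\sigma\dd x_j=1$. Otherwise some link at $j$ has $v(e)=j$.
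For fixed parent values, this integral then differs from one by
$O(n^{-1/2})$ in $L^2$ over the signs. It always lies in $[1/2,3/2]$.
Normalize the $F_j^\sigma$ and retain the other mechanisms of $Q$. The
resulting law $Q^\sigma$ is a total-variation limit of members of
$\calM$, by smoothing and renormalizing. Hence the procedure is valid
under $Q^\sigma$.

For almost every collection of $m+1$ observations, the values of each
coordinate lie in distinct cells once $n$ is large. Their signs are
then independent. The sign average of the density of
$(Q^\sigma)^{m+1}$ therefore converges boundedly and almost everywhere
to the product of $m+1$ copies of $q_\epsilon$. Both claims follow.
\end{proof}

It remains to choose $c$ that preserves the input law and changes the
coverage of the oracle set. Put $r(y,x)=q(y\mid x)$,
$H_1=H\setminus\{Y\}$, $H_0=H_1\setminus S_N$, and
\[
 R(x_{W\setminus\{Y\}})=\int G_{(\Delta\cup N)^c}\dd x_{W^c}.
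\]
Both $r$ and $g$ depend only on variables in $S_N\cup\{Y\}\subseteq W$.
From now on $x$ denotes $x_{W\setminus\{Y\}}$.

\emph{A generic condition.}
We claim that the mixed derivative
$\partial_{H_0}R=(\prod_{j\in H_0}\partial_j)R$ is generically nonzero
almost everywhere. This is clear if $H_0$ is empty. Otherwise, by the
principle in Appendix~\ref{app:generic}, one polynomial example
suffices.

Each $j\in H_0$ has a directed path to $N$, and $N\subseteq W$. Stop
the path at its first return to $W$, at a node $v$. The preceding node
is either $j$ or lies outside $W$. Since $j$ has no child in $\Delta$,
the node $v$ is stable. Since $j\notin S_N$ and $S_N\subseteq W$, we
also have $v\notin N$. All mechanisms on the path after $j$ are thus
factors of $G_{(\Delta\cup N)^c}$.

Merge these paths when they meet. This gives disjoint trees, directed
towards their sinks, whose leaves are the nodes of $H_0$. Give each
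other tree node $v$ the mechanism
$1+\frac12(2x_v-1)\prod_i(2x_i-1)$, with $i$ ranging over its tree
parents. Make the remaining mechanisms uniform. Integrating out the
interior nodes gives
\[
 R=\prod_{\text{sinks }v}\Bigl\{1+\beta_v(2x_v-1)
 \prod_{\text{leaves }j\text{ of the tree of }v}(2x_j-1)\Bigr\},
 \qquad\beta_v>0 .
\]
Its mixed derivative is not identically zero, which proves the claim.

Call an interior point \emph{good} if $\partial_{H_0}R$ and all
derivatives in Lemma~\ref{lem:generic}(b) are nonzero there.
Generically, almost every point is good. The level sets of $r$ are
then null, so $r(Y,X)$ has a continuous distribution under $Q$. By the
probability integral transform, almost every $\alpha$ equals
$Q\{r\le t\}$ for the value $t=r(y^0,x^0)$ at some good point. Fix such
an $\alpha$. By the Neyman--Pearson lemma, the oracle
$\varphi^*=\ind\{r>t\}$ is unique up to null sets.

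\emph{Construction of the perturbation.}
Choose small nonzero steps $\delta_j$, $j\in H_1$, with
$\delta_j\partial_jr(y^0,x^0)>0$ for $j\notin H_0$. For
$T\subseteq H_1$, let $x^T$ be $x$ with $\delta_j$ added to each
coordinate $j\in T$. Define
\[
 \Psi_x(y)=\sum_{T\subseteq H_1}(-1)^{|T|}(\varphi^*gR)(y,x^T).
\]
For $x$ near $x^0$, the function $r(\cdot,x)$ crosses $t$ at a point
$y(x)$ near $y^0$. Terms with $T\not\subseteq H_0$ are continuous at
$y(x)$, because $r(y(x),x^T)>t$. The other terms sum to
$(\varphi^*g)(y,x)$ times a mixed difference of $R$, which is nonzero
for small steps. Thus $\Psi_x$ has a jump.

Let $\Pi_x$ be the orthogonal projection in $L^2[0,1]$ onto the span of
the constant one and the functions $g(\cdot,x^T)$. This span consists
of continuous functions, so $(I-\Pi_x)\Psi_x\ne0$. Its dimension is
bounded and lower semicontinuous in $x$. It is therefore constant on
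some open set $O$ near $x^0$, where $\Pi_x$ is smooth. Shrink $O$ so
that its shifted copies are disjoint and lie inside the cube. Choose
$b\in C_c^\infty((0,1)\times O)$ with
\[
 \int_O\langle b(\cdot,x),(I-\Pi_x)\Psi_x\rangle\dd x\ne0 .
\]
Set $c(\cdot,x^T)=(-1)^{|T|}(I-\Pi_x)b(\cdot,x)$ for $x\in O$, and set
$c=0$ elsewhere. This function is smooth. The alternating signs give
$\int c\dd x_j=0$ for $j\in H_1$. The projection gives
$\int c\dd y=\int gc\dd y=0$. Hence Lemma~\ref{lem:signs} applies, and
$q_\epsilon$ has input law $Q_X$. Moreover,
\[
 \int\varphi^*q_\epsilon-(1-\alpha)
 =\epsilon\int\varphi^*gRc\dd y\dd x
 =\epsilon\int_O\langle b(\cdot,x),(I-\Pi_x)\Psi_x\rangle\dd x .
\]
So $\varphi^*$ undercovers under one of $q_{\epsilon_0}$ and
$q_{-\epsilon_0}$.

\emph{The gap.}
Consider the functions $0\le\varphi\le1$ with coverage at least
$1-\alpha$ under both $q_{\pm\epsilon_0}$. By Lemma~\ref{lem:signs},
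this set contains the inclusion probability at $Q$ of every valid
procedure with finite $m$. It is weak-$*$ compact in $L^\infty$, so
length attains a minimum on it. The minimizer also has coverage at
least $1-\alpha$ under $q$, the average of the two densities, and it
differs from $\varphi^*$. Uniqueness of the oracle makes its length
strictly larger than $\ell_V(Q,\alpha)$. The difference does not
depend on $m$, which proves (b). \qed

\end{document}
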